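# The Exact Minimax Rate of Finite-Sum Optimization under Uniform and Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of smooth, strongly convex functions held by $N$ workers, where each iteration samples one worker and pays for its gradient. The best linear rate for this problem has been known up to a constant factor in the exponent. We determine it exactly for an explicit importance sampling distribution, which is uniform when the workers have equal constants. The rate is attained by a new variance-reduced algorithm, and a new tree-shaped hard instance shows that no algorithm using this sampling is faster. For equal constants and condition number $\kappa\gg N$, the optimal number of gradients is asymptotically $N\sqrt{\kappa/(3N+1)}\,\ln(1/\varepsilon)$. For every other sampling distribution, the algorithm is within a factor $7/6$ of the best rate. We then consider heterogeneous costs and find the minimum cost over all algorithms and sampling distributions, with its leading constant for large networks. On ill-conditioned problems, even an adaptive choice of workers saves at most a factor $2/\sqrt3$ asymptotically.

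## 1. Introduction

A master node and $N$ workers wish to solve

$$
w^\star=\arg\min_{w\in\mathbb R^d} f(w),\qquad f=\frac1N\sum_{i\in[N]}f_i. \tag{1}
$$

Worker $i$ holds a convex function $f_i$ with $L_i$-Lipschitz gradient $g_i$, and $f$ is $\mu$-strongly convex. Each request to worker $i$ costs $c_i>0$. In every iteration, worker $i$ is sampled with probability $p_i>0$.

Anonymous (n.d.) analyzes SVRG with arbitrary sampling (SVRG-AS) in this setting. By the main result of that work, its Proposition 2, an epoch with step size $\alpha$ and maximum length $T$ contracts the expected optimality gap by

$$
\sigma=\frac{1/(\mu T\alpha)+2L\alpha}{1-2L\alpha},\qquad L=\max_i\frac{L_i}{Np_i}. \tag{2}
$$

Here we have inserted that paper's bound on the expected smoothness. Its authors then choose $p$ to minimize the cost subject to this guarantee. This leaves open how fast any algorithm can converge with a given $p$, and how low the cost can be. Accelerated methods and existing lower bounds address the first question only up to a constant in the exponent, so their error bounds differ by a factor that grows exponentially with time.

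In this paper, we close that gap. We introduce triple momentum with arbitrary sampling (TM-AS), whose contraction factor per iteration is

$$
1-\min_i p_im_i,
$$

where $m_i$ is the positive root of an explicit quadratic. For $p_i\propto1/m_i$, we prove that this factor is exactly optimal: the upper and lower bounds on the error differ by a constant that does not depend on time. The lower bound covers all randomized algorithms that use this sampling, with no span or linearity assumption. We then apply these bounds to the minimum-cost problem.

The optimality results assume that each $f_i$ has a known strong convexity constant $\mu_i\ge0$, as in ridge-regularized learning. This is stronger than what (2) needs. Remark 2 treats the case where only $f$ is strongly convex, without a claim of optimality.

Section 2 discusses earlier work. Section 3 gives the algorithm, its rate and the lower bound. Section 4 treats costs, and Section 5 concludes. The hard instance and the proofs are in the appendices.

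*Notation:* We write $[N]=\{1,\dots,N\}$ and $\bar L=\sum_iL_i/N$. Norms are Euclidean, and $\mathbb 1_A$ is the indicator of $A$. The starting point is $w_{\rm in}$, and $\Delta=f(w_{\rm in})-f(w^\star)>0$.

## 2. Literature Review

### 2.1. Sampling Strategies and Costs

SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014) converge linearly on (1). Importance and arbitrary sampling were developed by Xiao & Zhang (2014), Horváth & Richtárik (2019) and Qian et al. (2021), among others. Acceleration gives a square-root dependence on the condition number (Allen-Zhu, 2017; Lan & Zhou, 2018). For unequal smoothness, Jin et al. (2022) need $\tilde O(N+\sum_i\sqrt{L_i/(N\mu)})$ gradients. Mohri et al. (2026) study heterogeneous costs for Lipschitz components, where convergence is sublinear.

### 2.2. Lower Bounds and Exact Rates

Lan & Zhou (2018) and Han et al. (2021) prove lower bounds for span-restricted methods that sample from a fixed distribution. Woodworth & Srebro (2016) treat general randomized algorithms. These bounds match known algorithms in order, but not in the constant of the exponent.

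For a single function, the exact factor for the squared distance is $(1-\sqrt{\mu/L_1})^2$. It is attained by the triple momentum method (Van Scoy et al., 2018) and by the method of Taylor & Drori (2023). The matching lower bound is due to Drori & Taylor (2022). Zhou et al. (2020) brought the same technique to finite sums and improved the constants of accelerated SVRG and SAGA. These are the works closest to ours. We know of no earlier exact rate for randomly sampled gradients of (1) with $N\ge2$.

We borrow several ideas. Subtracting the strong convexity and using the potential in Lemma 2 come from the works just cited. The gradient table and the separate query point for each worker follow Lan & Zhou (2018). Our hard instance is a branching extension of the Drori–Taylor chain, hidden by a random rotation as in Woodworth & Srebro (2016) and Carmon et al. (2020). The new elements are the coupled update of the whole table and the branching construction that matches it.

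## 3. TM-AS and Convergence Results

We first present the algorithm and its rate, then the lower bound, and finally two extensions.

### 3.1. TM-AS

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with known constants $0\le\mu_i<L_i$ and $\mu:=\sum_i\mu_i/N>0$.

Define

$$
\psi_i(w)=\frac{f_i(w)-\frac{\mu_i}2\|w\|^2}{N\mu},\qquad
\kappa_i=\frac{L_i-\mu_i}{N\mu},\qquad
\kappa=\frac{\bar L}{\mu}=1+\sum_i\kappa_i .
$$

Then $\psi_i$ is convex and $\kappa_i$-smooth, and $f/\mu=\frac12\|\cdot\|^2+\sum_i\psi_i$. One request to worker $i$ yields $\nabla\psi_i$ at one point.

For $i\in J\subseteq[N]$, put $\Lambda_J=1+\sum_{j\in J}\kappa_j$, and let $m_i(J)$ be the positive root of

$$
(1+\kappa_i)m^2+2m=3+\frac{\kappa_i}{\Lambda_J}. \tag{3}
$$

We abbreviate $m_i=m_i([N])$ and set

$$
n_i=\frac{1+\sqrt{4+3\kappa_i}}3\in\Big[1,\;1+\sqrt{\kappa_i/3}\Big].
$$

**Lemma 1.** *For $i\in J$,*

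$$
\frac1{n_i}\le m_i(J)\le\frac1{n_i}\Big(1+\frac{\kappa_i}{3\Lambda_J}\Big),
$$

$$
m_i(J)\le m_i(\{i\})=1-\Big(1-\frac1{\sqrt{1+\kappa_i}}\Big)^2\le\frac7{6n_i}.
$$

*In particular, $m_i(J)<1$.*

---

**Algorithm 1: TM-AS**

1. **Inputs:** $w_{\rm in}$ and $p$. Set $r=\min_ip_im_i$ and $\beta_i=r/p_i$.
2. Collect $u_i=\nabla\psi_i(w_{\rm in})$ from all workers, and set $h=\nabla f(w_{\rm in})/\bar L$.
3. Set $w_0=w_{\rm in}-h$. For all $i$, set $v_i=u_i-\kappa_ih$ and $s_i=w_{\rm in}-u_i/\kappa_i$.
4. **For** $t=1,2,\dots$, draw $i\sim p$ independently of the past and perform

$$
\begin{aligned}
y&\leftarrow\beta_iw_{t-1}+(1-\beta_i)(s_i+v_i/\kappa_i),\\
u&\leftarrow\nabla\psi_i(y),\qquad h\leftarrow u-v_i,\qquad s_i\leftarrow y-u/\kappa_i,\\
w_t&\leftarrow w_{t-1}-\tfrac12(\beta_i+1/\kappa)\,h,\\
v_j&\leftarrow v_j+\tfrac12\big((1+\beta_i)\mathbb 1_{j=i}-\kappa_j/\kappa\big)h\quad\text{for all }j.
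\end{aligned}
$$

---

Each iteration uses one gradient. It takes $O(d)$ arithmetic if $v_j$ is stored as $\tilde v_j-\kappa_j\tilde v_0$ with one shared vector $\tilde v_0$. The memory is $O(Nd)$, as in SAGA.

**Proposition 1.** *Under Assumption 1, let $r(p)=\min_ip_im_i$. For all $t\ge0$, Algorithm 1 satisfies*

$$
\mathbb E\|w_t-w^\star\|^2\le\frac{2\Delta}{\mu}\,(1-r(p))^t,\qquad
\mathbb Ef(w_t)-f(w^\star)\le\kappa\Delta\,(1-r(p))^t .
$$

The rate $r(p)$ is largest when all products $p_im_i$ are equal, which gives

$$
p_i^\star=\frac{r^\star}{m_i},\qquad
\frac1{r^\star}=\sum_i\frac1{m_i}\le N+\sum_i\sqrt{\frac{\kappa_i}3}. \tag{4}
$$

### 3.2. Optimality of TM-AS

By an *algorithm* we mean any measurable randomized procedure that knows $d$ and the constants of Assumption 1. It receives all $f_i(w_{\rm in})$ and $g_i(w_{\rm in})$ for free. It then requests values and gradients at points of its choice and returns a point $\hat w$. Its *worst-case error* is

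$$
\sup\ \frac{\mu\,\mathbb E\|\hat w-w^\star\|^2}{\Delta},
$$

where the supremum is over all dimensions and all instances with the given constants.

Let $\mathcal E_t(p)$ be the infimum of this error over algorithms that make $t$ requests, to workers drawn independently from $p$. The algorithm may see all draws in advance. The optimal rate is

$$
r_{\rm opt}(p)=1-\limsup_{t\to\infty}\mathcal E_t(p)^{1/t}.
$$

**Proposition 2.** *For every $p$, every nonempty $J\subseteq[N]$ and every $t\ge0$,*

$$
\mathcal E_t(p)\ge\frac38\Big(1-\max_{i\in J}m_i(J)\Big)^2\Big(1-\max_{i\in J}p_im_i(J)\Big)^t .
$$

The coordinates of the hard instance are indexed by words over the alphabet $J$. A coordinate stays hidden until its word has occurred as a subsequence of the queried workers. Each word carries a mass. When a word ending in $i$ is revealed, a fraction $m_i(J)$ of its mass disappears, and the rest passes to its one-letter extensions. One fixed function is thus prepared for every sequence of samples.

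The two propositions give our main result.

**Corollary 1 (Exact rate).**

*(a) We have $r_{\rm opt}(p^\star)=r^\star$. More precisely, for all $t\ge0$,*

$$
\tfrac38\big(1-\max_im_i\big)^2(1-r^\star)^t\ \le\ \mathcal E_t(p^\star)\ \le\ 2(1-r^\star)^t .
$$

*(b) For every $p$, we have $r(p)\le r_{\rm opt}(p)\le\frac76r(p)$.*

*(c) Suppose that all $\kappa_i$ equal $k=(\kappa-1)/N$. Then $p^\star$ is uniform, and*

$$
\max_p r_{\rm opt}(p)=r^\star=\frac{\sqrt{1+(1+k)(3+k/\kappa)}-1}{N(1+k)} .
$$

For $N=1$, this recovers $1-r^\star=(1-1/\sqrt\kappa)^2$. In case (c), $1/r^\star\sim N\sqrt{\kappa/(3N+1)}$ as $\kappa/N\to\infty$.

### 3.3. Mini-batches and Weaker Convexity

The following extensions cover the remaining settings of SVRG-AS. We do not claim that they are optimal.

**Remark 1.** Let each iteration draw an independent copy of a random set $\xi\subseteq[N]$, with $p_{ij}=\Pr(i,j\in\xi)$ and $p_i=p_{ii}$. All sampled workers start from the same state, and their increments to $w$ and $v$ are added. Proposition 1 then holds with any rate $0<r\le\min_ip_i$ for which $\beta_i=r/p_i$ satisfies

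$$
\big[p_{ij}(\beta_i\beta_j-1/\kappa)\big]_{i,j}\preceq\operatorname{diag}\big(p_i(1-\beta_i)(3+\beta_i)/\kappa_i\big). \tag{5}
$$

**Remark 2.** Suppose only that the $f_i$ are convex and $L_i$-smooth and that $f$ is $\mu$-strongly convex. In each epoch, start from the previous output $\tilde w$ and run $T$ iterations of Algorithm 1 on the functions $f_i+\frac\mu2\|\cdot-\tilde w\|^2$, for which $\kappa_i=L_i/(N\mu)$. If $T\ge\ln(2+2\bar L/\mu)/r(p)$, each epoch multiplies the expected gap by at most $3/4$.

## 4. Minimum-cost TM-AS

We now count cost per unit of $\ln(1/\varepsilon)$, where $\varepsilon$ is the target error.

### 4.1. Outperforming SVRG-AS

The AM–GM inequality applied to (2) gives $\sigma^2\ge8L/(\mu T)$. An epoch of SVRG-AS has mean length $(T+1)/2$, and $\sigma^2\ln(1/\sigma)\le1/(2e)$. Hence, even with free snapshots, guarantee (2) calls for at least

$$
8e\,\max_i\frac{L_i}{N\mu p_i}
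$$

iterations per unit of $\ln(1/\varepsilon)$. TM-AS needs at most $\max_i(1+\sqrt{\kappa_i/3})/p_i$. This is smaller for every $p$ once all $L_i\ge N\mu/18$.

Next we compare with every algorithm that samples from a fixed distribution. The lowest cost available with distribution $p$ is

$$
\mathcal C(p)=\frac{\sum_ic_ip_i}{-\ln(1-r_{\rm opt}(p))}.
$$

**Proposition 3.** *For all positive costs,*

$$
\sum_ic_in_i-\frac{\max_ic_in_i}{3}\Big(4+\ln\frac{\kappa}{1+\min_i\kappa_i}\Big)\ \le\ \inf_p\mathcal C(p)\ \le\ \sum_ic_in_i .
$$

*TM-AS with $p^\star$ achieves the upper bound.*

The logarithm is at most $\ln(N\max_i\kappa_i/\min_i\kappa_i)$. If the ratios between the $c_i$ and between the $\kappa_i$ stay bounded, the minimum cost is therefore

$$
\Big(1-O\Big(\frac{\ln N}N\Big)\Big)\sum_ic_i\,\frac{1+\sqrt{4+3\kappa_i}}3
$$

as $N\to\infty$, uniformly in the condition number.

Finally, we let the algorithm choose the workers by any rule, including snapshots, reshuffling and adaptive sampling. Put

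$$
\theta_i=-2\ln\big(1-(1+\kappa_i)^{-1/2}\big),\qquad S=\sum_i\frac{c_i}{\theta_i}.
$$

**Proposition 4.** *An algorithm whose expected cost is at most $B$ on every instance has worst-case error at least $\frac38e^{-2\max_i\theta_i}\,e^{-B/S}$.*

As $\min_i\kappa_i\to\infty$, we have $S\sim\frac12\sum_ic_i\sqrt{\kappa_i}$ and $\sum_ic_in_i\sim\frac1{\sqrt3}\sum_ic_i\sqrt{\kappa_i}$. In this limit, TM-AS is within $2/\sqrt3<1.155$ of the cheapest algorithm of any kind. The regime $N\gg\kappa$ is different: there, scheduled snapshots gain a logarithmic factor (Hannah et al., 2018), and SVRG can beat TM-AS.

### 4.2. Use Cases

**Stragglers.** The distribution $p^\star$ does not depend on the costs. Worker $i$ receives on average at most $n_i$ requests per unit of $\ln(1/\varepsilon)$, however ill-conditioned the other workers are. By Proposition 2 with $J=\{i\}$, every distribution satisfies $p_i/r_{\rm opt}(p)\ge\frac67n_i$. Moving probability from a straggler to cheap workers thus has little effect on its total load in a large network.

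**Identical workers.** Take $N=100$, $\kappa=10{,}001$ and unit costs. Per unit of $\ln(1/\varepsilon)$, guarantee (2) calls for more than $217{,}000$ requests. TM-AS needs about $613$, which is optimal over all sampling distributions. No algorithm of any kind can use fewer than $477$. These numbers are evaluations of the formulas above.

## 5. Conclusions

We found the exact minimax contraction factor under the sampling (4), which includes uniform sampling of workers with equal constants. The same algorithm is within $7/6$ of the optimal rate for every distribution, and it has asymptotically minimum cost among sampling methods in large networks. The exact rate remains open for general $p$, for adaptively chosen workers, and when only the sum is strongly convex.

## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- Anonymous. Cost-efficient SVRG with arbitrary sampling. Manuscript submitted to ICML, n.d.
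- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.
- Han, Y., Xie, G., and Zhang, Z. Lower complexity bounds of finite-sum optimization problems: The results and construction. arXiv:2103.08280, 2021.
- Hannah, R., Liu, Y., O'Connor, D., and Yin, W. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
- Horváth, S. and Richtárik, P. Nonconvex variance reduced optimization with arbitrary sampling. *ICML*, 2019.
- Jin, Y., Sidford, A., and Tian, K. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640, 2022.
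- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Lan, G. and Zhou, Y. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.
- Mohri, C., Globerson, A., Kaplan, H., Koren, T., and Mansour, Y. Cost-aware learning. arXiv:2604.28020, 2026.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Qian, X., Qu, Z., and Richtárik, P. L-SVRG and L-Katyusha with arbitrary sampling. *JMLR*, 2021.
- Taylor, A. and Drori, Y. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 2023.
- Van Scoy, B., Freeman, R. A., and Lynch, K. M. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2018.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
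- Xiao, L. and Zhang, T. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 2014.
- Zhou, K., So, A. M.-C., and Cheng, J. Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. *NeurIPS*, 2020.

# Appendices

## A. Useful Definitions and Lemmas

**Lemma 2.** *Let $\psi$ be convex and $k$-smooth, and fix $w^\star$. Write $u_x=\nabla\psi(x)$ and $s_x=x-u_x/k$, with a star when $x=w^\star$. Define*

$$
\Psi(x)=\psi(x)-\psi(w^\star)-\langle u^\star,x-w^\star\rangle-\frac{\|u_x-u^\star\|^2}{2k}.
$$

*Then $\Psi\ge0$, and for all $x,y$ and $\beta\in[0,1]$,*

$$
\Psi(y)-(1-\beta)\Psi(x)\le\langle u_y-u^\star,\ s_y-(1-\beta)s_x-\beta s^\star\rangle .
$$

The rest of this appendix builds the hard instance.

**Definition 1 (Coefficients).** Fix one or more disjoint nonempty groups of workers. For $i,j$ in the same group $J$, put $\rho_i=m_i(J)$ and

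$$
\eta_{ji}=\frac12\Big((1+\rho_i)\mathbb 1_{j=i}-\frac{\kappa_j}{\Lambda_J}\Big),\qquad
\zeta_i=\sum_{j\in J}\eta_{ji}=\frac12\Big(\rho_i+\frac1{\Lambda_J}\Big),
$$

$$
\gamma_{ji}=\zeta_i+\frac{\eta_{ji}}{\kappa_j}=\frac12\Big(\rho_i+\mathbb 1_{j=i}\frac{1+\rho_i}{\kappa_i}\Big),\qquad
T_{ji}=\frac{(\mathbb 1_{j=i}-\eta_{ji})(\gamma_{ji}-\mathbb 1_{j=i}/\kappa_i)}{\gamma_{ii}} .
$$

Let $\rho_{\max}$ and $\rho_{\min}$ be the largest and smallest $\rho_i$.

**Lemma 3.** *For $i,j$ in a group $J$,*

$$
\eta_{ii}<1,\qquad T_{ji}>0,\qquad \sum_{j\in J}T_{ji}=1-\rho_i,\qquad \frac{\zeta_i^2}{\gamma_{ii}}\ge\frac38(1-\rho_i)\rho_i .
$$

**Definition 2 (Words and masses).** A *word* $\omega$ is a finite nonempty sequence of workers from one group. Its last letter is $i(\omega)$. Assign positive masses $\pi_j$ to the one-letter words, let $\Pi=\sum_j\pi_j$, and set recursively

$$
\pi_{\omega j}=T_{j,i(\omega)}\,\pi_\omega .
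$$

A *known set* $K$ is a finite set of words that contains all nonempty prefixes of its members. Its *frontier* consists of the words outside $K$ whose proper nonempty prefixes all lie in $K$. Let $M(K)$ be the total mass of the frontier. Let $K^j$ be $K$ together with the frontier words that end in $j$.

The known set of a run of an algorithm starts as the set $K_0$ of one-letter words. Each request to worker $j$ replaces $K$ by $K^j$.

**Definition 3 (Tree functions).** Fix a depth $D\ge1$, and let $\Omega$ be the set of words of length at most $D$. In $\mathbb R^\Omega$, with standard basis $(e_\omega)$, put

$$
b_\omega=\sqrt{\pi_\omega/\gamma_{i(\omega),i(\omega)}}\;e_\omega,\qquad
x^\star=-\sum_{\omega\in\Omega}\zeta_{i(\omega)}b_\omega .
$$

Set $b_\omega=0$ for longer words. For a worker $j$ in a group, let $\Omega_j\subseteq\Omega$ be the words of that group. For $\omega\in\Omega_j$ and $\lambda\in[0,1]^{\Omega_j}$, define

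$$
a_{j\omega}=(\eta_{j,i(\omega)}-\mathbb 1_{j=i(\omega)})\,b_\omega+b_{\omega j},
$$

$$
u_j(\lambda)=b_j+\sum_{\omega\in\Omega_j}\lambda_\omega a_{j\omega},\qquad
z_j=\sum_{\omega\in\Omega_j}\gamma_{j,i(\omega)}b_\omega .
$$

For $\delta\ge0$, let

$$
\phi_j^\delta(x)=\max_{\lambda\in[0,1]^{\Omega_j}}\Big\{\langle u_j(\lambda),x+z_j\rangle-\frac{\|u_j(\lambda)\|^2}{2\kappa_j}-\delta\sum_{\omega}\lambda_\omega\|a_{j\omega}\|\Big\}. \tag{A.1}
$$

Let $\phi^\delta_{j,K}$ be the same maximum restricted to $\lambda$ supported on $K$. We write $x_{K^c}$ for the coordinates of $x$ outside $K$.

**Lemma 4.**

*(a) The function $\phi_j^\delta$ is convex, $\kappa_j$-smooth and Lipschitz. It converges uniformly to $\phi_j^0$ as $\delta\to0$.*

*(b) For every known set $K$, the function $\phi^\delta_{j,K}$ depends only on the coordinates in $K^j$. If $\|x_{K^c}\|\le\delta$, then $\phi_j^\delta(x)=\phi^\delta_{j,K}(x)$.*

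*(c) The point $x^\star$ minimizes $F^0=\frac12\|\cdot\|^2+\sum_j\phi_j^0$, and $F^0(0)-F^0(x^\star)\le\Pi$.*

**Lemma 5.** *Consider an algorithm whose expected number of requests is bounded uniformly over all instances. Suppose that its final known set satisfies $\mathbb E\,M(K)\ge q\,M(K_0)$ on every instance. Then its worst-case error is at least $\frac38(1-\rho_{\max})^2q$.*

## B. Proofs

### B.1. Lemma 1

The left side of (3) increases in $m>0$ and equals $3$ at $m=1/n_i$. Multiplying $m$ by a factor $a\ge1$ multiplies it by at least $a$. This proves the first pair of bounds.

The right side of (3) is largest for $J=\{i\}$. With $x=(1+\kappa_i)^{-1/2}$, the equation then reads $m^2/x^2+2m=4-x^2$, and its positive root is $2x-x^2$. Also $1/n_i=x(\sqrt{3+x^2}-x)$. The last inequality of the lemma is therefore $12+x\le7\sqrt{3+x^2}$. After squaring, this is $3(4x-1)^2\ge0$. ∎

### B.2. Lemma 2

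A convex $k$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)

$$
\psi(x)\ge\psi(y)+\langle u_y,x-y\rangle+\frac{\|u_x-u_y\|^2}{2k}.
$$

Taking $y=w^\star$ gives $\Psi\ge0$. Expanding the squares shows that the same inequality is equivalent to

$$
\Psi(y)-\Psi(x)\le\langle u_y-u^\star,s_y-s_x\rangle .
$$

Add $1-\beta$ times this inequality to $\beta$ times its special case $x=w^\star$. ∎

### B.3. Lemma 3

Write $\rho=\rho_i$, $k=\kappa_i$ and $\nu=1/\Lambda_J$. Equation (3) is equivalent to

$$
k(\rho^2-\nu)=(1-\rho)(3+\rho). \tag{B.1}
$$

Since $0<\rho<1$, it gives $k\rho>k\rho^2>3(1-\rho)$. Consequently,

$$
1-\eta_{ii}=\tfrac12(1-\rho+\nu k)>0,\qquad
\gamma_{ii}-\tfrac1k=\tfrac12\big(\rho-\tfrac{1-\rho}k\big)>0,
$$

so $T_{ii}>0$. For $j\ne i$, we have $\gamma_{ii}T_{ji}=\nu\kappa_j\rho/4>0$.

Since $\nu\sum_{j\in J\setminus\{i\}}\kappa_j=1-\nu-\nu k$,

$$
\begin{aligned}
4\gamma_{ii}\sum_jT_{ji}
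&=\rho(1-\nu-\nu k)+(1-\rho+\nu k)\Big(\rho-\frac{1-\rho}k\Big)\\
&=2\rho-\rho^2-\nu-\frac{(1-\rho)^2}k\\
&=2\rho(1-\rho)+\frac{2(1-\rho^2)}k=4\gamma_{ii}(1-\rho),
\end{aligned}
$$

where the third equality eliminates $\nu$ by (B.1).

Finally, (3) gives $k\rho^2+\rho^2+\rho\le4$. With $\zeta_i\ge\rho/2$, this yields

$$
\frac{\zeta_i^2}{\rho\gamma_{ii}}\ge\frac{k\rho^2}{2(k\rho^2+\rho^2+\rho)}\ge\frac38(1-\rho).\qquad∎
$$

### B.4. Lemma 4

(a) The smallest penalty in (A.1) among all $\lambda$ with $u_j(\lambda)=u$ is a polyhedral convex function of $u$ with bounded domain. So $\phi_j^\delta$ is the conjugate of a closed $1/\kappa_j$-strongly convex function with bounded domain. It is therefore convex, $\kappa_j$-smooth and Lipschitz, and its gradient is the maximizing $u$. The same holds for $\phi^\delta_{j,K}$. The penalty is at most $\delta\sum_\omega\|a_{j\omega}\|$, which gives uniform convergence.

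(b) If $\lambda$ is supported on $K$, then $u_j(\lambda)$ is supported on $K^j$. This proves the first claim.

Let $\lambda$ attain the restricted maximum. The objective in (A.1) is concave on a box. It thus suffices to show that its partial derivative at $\lambda$ is nonpositive for each $\omega\in\Omega_j\setminus K$. With $i=i(\omega)$ and $a=a_{j\omega}$, this derivative is

$$
\big(\langle a,x\rangle-\delta\|a\|\big)+\langle a,\ z_j-u_j(\lambda)/\kappa_j\rangle .
$$

The vector $a$ is supported on $\{\omega,\omega j\}$, and neither word is in $K$. Hence the first bracket is nonpositive.

The $\omega j$ component of $u_j(\lambda)$ is zero. Its $\omega$ component is $\mathbb 1_{j=i}\lambda'b_\omega$, where $\lambda'\in[0,1]$ is the variable of the parent of $\omega$, or $1$ if $\omega$ has one letter. We also have $\eta_{jj}<1$ and $\gamma_{jj}\|b_{\omega j}\|^2\le\pi_{\omega j}$. The second term is therefore at most

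$$
-(\mathbb 1_{j=i}-\eta_{ji})\Big(\gamma_{ji}-\frac{\mathbb 1_{j=i}}{\kappa_j}\Big)\frac{\pi_\omega}{\gamma_{ii}}+\pi_{\omega j}
=-T_{ji}\pi_\omega+\pi_{\omega j}=0 .
$$

(c) Setting every $\lambda_\omega=1$ gives

$$
u_j^\star:=u_j(\mathbf 1)=\sum_{\omega\in\Omega_j}\eta_{j,i(\omega)}b_\omega .
$$

On the coordinates $\Omega_j$, we have $x^\star+z_j=u_j^\star/\kappa_j$. So $u_j^\star$ is the maximizer in (A.1) for $\delta=0$ and $x=x^\star$. It follows that $\nabla\phi_j^0(x^\star)=u_j^\star$ and $\phi_j^0(x^\star)=\|u_j^\star\|^2/(2\kappa_j)$.

Since $\sum_j\eta_{ji}=\zeta_i$, we get $x^\star+\sum_ju_j^\star=0$. Thus $x^\star$ is the minimizer, and $F^0(x^\star)\ge0$. Part (b) with $K=\emptyset$ gives $\phi_j^0(0)\le\langle b_j,z_j\rangle=\pi_j$, so $F^0(0)\le\Pi$. ∎

### B.5. Lemma 5

By translation, assume $w_{\rm in}=0$.

*Step 1: mass bounds the hidden part of the solution.* By Lemma 3, the one-letter extensions of $\omega$ have total mass $(1-\rho_{i(\omega)})\pi_\omega$. Telescoping over generations, the sum of $\rho_{i(\omega')}\pi_{\omega'}$ over $\omega$ and all its extensions $\omega'$ equals $\pi_\omega$.

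The words outside $K$ are partitioned into the subtrees rooted at the frontier. The same sum over these words is therefore $M(K)$. Words longer than $D$ contribute at most $(1-\rho_{\min})^D\Pi$ to it. The last inequality of Lemma 3 now gives

$$
\|x^\star_{K^c}\|^2\ge\tfrac38(1-\rho_{\max})\big(M(K)-(1-\rho_{\min})^D\Pi\big). \tag{B.2}
$$

*Step 2: the instance.* Fix $\delta\in(0,1/2)$. Let $U\in\mathbb R^{d\times\Omega}$ be a uniformly random matrix with orthonormal columns. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For workers in a group, define

$$
\psi_j(w)=(1-2\delta)\,\chi(\|w\|/R)\,\phi_j^\delta(U^{\mathsf T}w)+\frac{\delta\kappa_j}2\|w\|^2. \tag{B.3}
$$

For all other workers, let $\psi_j=0$.

The function $\psi_j$ has a Lipschitz gradient, so its Hessian exists almost everywhere. Because $\phi_j^\delta$ is Lipschitz, the Hessian terms that involve derivatives of the cutoff have norm $O(1/R)$, uniformly in $d$ and $U$. Choose $R$ so large that their sum has norm at most $\delta\kappa_j$ for every $j$. The Hessian then lies between $0$ and $\kappa_jI$. Hence the functions $f_j=\frac{\mu_j}2\|\cdot\|^2+N\mu\psi_j$ satisfy Assumption 1.

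Let $x^\delta$ minimize

$$
F^\delta(x)=\tfrac12\|x\|^2+\sum_j\big((1-2\delta)\phi_j^\delta(x)+\tfrac{\delta\kappa_j}2\|x\|^2\big),
$$

where the sum is over workers in groups. These functions are $1$-strongly convex and converge locally uniformly to $F^0$. So $x^\delta\to x^\star$ as $\delta\to0$.

Enlarge $R$ so that $R>\|x^\delta\|+\|x^\star\|$. Then $Ux^\delta$ is a stationary point of $f$, and so $w^\star=Ux^\delta$. By Lemma 4(c), for every $U$,

$$
\Delta/\mu=F^\delta(0)-F^\delta(x^\delta)\le\Pi+o(1)\qquad(\delta\to0). \tag{B.4}
$$

*Step 3: hidden columns cannot be guessed.* By Markov's inequality, there is a $Q$, independent of $d$ and $U$, such that the algorithm makes more than $Q$ requests with probability at most $\delta$.

Consider a simulated run with the same internal randomness and samples. A request to worker $j$, made when the known set is $K$, is answered using (B.3) with $\phi^\delta_{j,K}$ in place of $\phi_j^\delta$. By Lemma 4(b), this answer involves only the columns of $U$ indexed by $K^j$. The same lemma with $K=\emptyset$ shows that the free initial answers involve only the columns in $K_0$.

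Condition on the internal randomness and the samples. In the simulated run, the columns in the current known set determine the next request, and hence which columns are added next. By induction, the remaining columns are conditionally a uniform orthonormal frame in the orthogonal complement of the known ones. So if the next query point or the output $w$ has norm at most $2R$, then conditionally on the past,

$$
\Pr\big(\|(U^{\mathsf T}w)_{K^c}\|\ge\delta\big)\le\frac{4R^2|\Omega|}{\delta^2(d-|\Omega|)} .
$$

Choose $d$ so that this is at most $\delta/(Q+1)$. With probability at least $1-\delta$, each of the first $Q+1$ points of the simulated run then satisfies

$$
\|w\|>2R\qquad\text{or}\qquad\|(U^{\mathsf T}w)_{K^c}\|<\delta. \tag{B.5}
$$

In either case, the true and simulated functions agree in a neighborhood of $w$. Therefore, with probability at least $1-2\delta$, the two runs coincide to the end and the output satisfies (B.5).

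*Step 4: the error.* If $\|\hat w\|>2R$, then $\|\hat w-w^\star\|>R>\|x^\star\|$. In the other case of (B.5),

$$
\|\hat w-w^\star\|\ge\|x^\star_{K^c}\|-\delta-\|x^\delta-x^\star\| .
$$

Taking expectations, also over $U$, gives $\mathbb E\|\hat w-w^\star\|^2\ge\mathbb E\|x^\star_{K^c}\|^2-o(1)$ as $\delta\to0$.

Combine this with (B.2), (B.4) and $M(K_0)\ge(1-\rho_{\max})\Pi$. The worst-case error is at least the average error over $U$, so letting $\delta\to0$ bounds it below by

$$
\tfrac38(1-\rho_{\max})\big(q(1-\rho_{\max})-(1-\rho_{\min})^D\big).
$$

Now let $D\to\infty$. ∎

### B.6. Proposition 1

Let $u_j^\star=\nabla\psi_j(w^\star)$, $\bar w=w-w^\star$ and $\bar v_j=v_j-u_j^\star$. The identity $w+\sum_jv_j=0$ holds after Line 3, and each update preserves it because $\sum_j\kappa_j=\kappa-1$. Optimality gives $w^\star+\sum_ju_j^\star=0$. Hence

$$
\bar w+\sum_j\bar v_j=0. \tag{B.6}
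$$

Let $\Psi_j\ge0$ be the function of Lemma 2 for $\psi_j$, evaluated at the last query point of worker $j$. Define

$$
W=\|\bar w\|^2+\sum_j\frac{\|\bar v_j\|^2}{\kappa_j},\qquad
V=W+\sum_j\Psi_j,\qquad
V_j=\Psi_j-\langle\bar v_j,\bar w\rangle+\frac{\|\bar v_j\|^2}{\kappa_j}.
$$

By (B.6), $V=\sum_jV_j$.

*One iteration.* Suppose that worker $i$ is drawn. Write $\beta=\beta_i\le m_i<1$, and mark updated quantities by $+$. With $s_i^\star=w^\star-u_i^\star/\kappa_i$, the algorithm gives

$$
u-u_i^\star=\bar v_i+h,\qquad
s_i^+-(1-\beta)s_i-\beta s_i^\star=\beta\Big(\bar w-\frac{\bar v_i}{\kappa_i}\Big)-\frac h{\kappa_i}.
$$

Lemma 2 therefore yields

$$
\Psi_i^+-\Psi_i\le-\beta V_i+\Big\langle h,\ \beta\bar w-\frac{1+\beta}{\kappa_i}\bar v_i\Big\rangle-\frac{\|h\|^2}{\kappa_i}. \tag{B.7}
$$

Next expand $W^+-W$. Its part linear in $h$ is

$$
\Big\langle h,\ -\Big(\beta+\frac1\kappa\Big)\bar w+\frac{1+\beta}{\kappa_i}\bar v_i-\frac1\kappa\sum_j\bar v_j\Big\rangle .
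$$

By (B.6), this cancels the inner product in (B.7). The coefficient of $\|h\|^2$ in $W^+-W$ is

$$
\frac14\Big[\Big(\beta+\frac1\kappa\Big)^2+\frac{(1+\beta)^2}{\kappa_i}-\frac{2(1+\beta)}\kappa+\frac{\kappa-1}{\kappa^2}\Big]
=\frac14\Big[\beta^2-\frac1\kappa+\frac{(1+\beta)^2}{\kappa_i}\Big].
$$

Adding the two changes gives

$$
V^+-V\le-\beta V_i+\frac{\|h\|^2}{4\kappa_i}\Big[(1+\kappa_i)\beta^2+2\beta-3-\frac{\kappa_i}\kappa\Big]. \tag{B.8}
$$

The bracket is nonpositive by (3), since $\beta\le m_i$. Averaging over $i$ and using $p_i\beta_i=r$, we obtain $\mathbb E[V^+\mid\text{past}]\le(1-r)V$.

*Initialization.* Line 3 is the orthogonal projection of $(w_{\rm in},u_1,\dots,u_N)$ onto the subspace $\{w+\sum_jv_j=0\}$, in the norm that defines $W$. Indeed, the displacement $-(h,\kappa_1h,\dots,\kappa_Nh)$ is orthogonal to this subspace. The subspace contains $(w^\star,u_1^\star,\dots,u_N^\star)$, so the initial value of $V$ is at most

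$$
\|w_{\rm in}-w^\star\|^2+\sum_j\Big(\frac{\|u_j-u_j^\star\|^2}{\kappa_j}+2\Psi_j\Big)=\frac{2\Delta}\mu .
$$

The equality follows from the definition of $\Psi_j$ and from $\sum_ju_j^\star=-w^\star$.

Since $\|\bar w\|^2\le V$, the first bound follows. The second follows from the $\bar L$-smoothness of $f$. ∎

### B.7. Proposition 2

Use the single group $J$, with equal masses on the one-letter words. Let $M_i$ be the mass of the frontier words ending in $i$.

A request to $i\in J$ replaces each of these words in the frontier by its one-letter extensions. By Lemma 3, it lowers $M$ by exactly $\rho_iM_i$. A request outside $J$ changes nothing. The known set depends only on past draws, so

$$
\mathbb E[M^+\mid\text{past draws}]=M-\sum_{i\in J}p_i\rho_iM_i\ge\Big(1-\max_{i\in J}p_i\rho_i\Big)M .
$$

Iterate this $t$ times and apply Lemma 5. ∎

### B.8. Corollary 1

For (a), combine Proposition 1 with Proposition 2 for $J=[N]$, noting that $p_i^\star m_i=r^\star$ for all $i$.

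For (b), Proposition 2 with $J=\{i\}$ and Lemma 1 give $r_{\rm opt}(p)\le p_im_i(\{i\})\le\frac76p_im_i$ for every $i$. The other inequality is Proposition 1.

For (c), all $m_i$ equal one number $m$, and solving (3) gives the formula for $r^\star=m/N$. It remains to bound $r_{\rm opt}(p)$ for general $p$.

Take $J=[N]$ in B.7 and let $P=\operatorname{diag}(p)$. The vector $(M_i)_i$ starts as a multiple of $\mathbf 1$. Each iteration multiplies its expectation by the nonnegative matrix $A=I-(I-T)P$, where $T=(T_{ji})$ is symmetric with column sums $1-m$.

The matrix $A$ is similar to the symmetric matrix $I-P^{1/2}(I-T)P^{1/2}$. The Rayleigh quotient of the latter at $P^{-1/2}\mathbf 1$ is

$$
1-\frac{Nm}{\sum_i1/p_i}\ge1-\frac mN .
$$

The sum of the entries of a nonnegative matrix is at least its spectral radius, so $\mathbf 1^{\mathsf T}A^t\mathbf 1\ge(1-m/N)^t$. Lemma 5 with $q=(1-m/N)^t/N$ gives $r_{\rm opt}(p)\le m/N$. ∎

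### B.9. Proposition 3

By Proposition 1 and Lemma 1, the cost of TM-AS with $p^\star$ is at most

$$
\sum_i\frac{c_ip_i^\star}{r^\star}=\sum_i\frac{c_i}{m_i}\le\sum_ic_in_i .
$$

For the lower bound, fix $p$ and let $r=r_{\rm opt}(p)\in(0,1)$. By Proposition 2, every nonempty $J$ contains a worker $i$ with $p_im_i(J)\ge r$. Starting from $J_N=[N]$, pick such a worker $i_\ell\in J_\ell$ and remove it to form $J_{\ell-1}$. Lemma 1 gives

$$
\frac{p_{i_\ell}}r\ge n_{i_\ell}\Big(1-\frac{\kappa_{i_\ell}}{3\Lambda_{J_\ell}}\Big).
$$

The ratio $\kappa_{i_\ell}/\Lambda_{J_\ell}$ is at most $1$ for $\ell=1$, and at most $\ln(\Lambda_{J_\ell}/\Lambda_{J_{\ell-1}})$ for $\ell\ge2$. Multiplying by the costs and summing yields

$$
\frac{\sum_ic_ip_i}r\ge\sum_ic_in_i-\frac{\max_ic_in_i}3\Big(1+\ln\frac\kappa{1+\min_i\kappa_i}\Big).
$$

To finish, use $-1/\ln(1-r)\ge1/r-1$ and $\sum_ic_ip_i\le\max_ic_in_i$. ∎

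### B.10. Proposition 4

Make each worker its own group, so that $1-\rho_i=e^{-\theta_i}$ by Lemma 1. Choose $\pi_i=e^{\theta_i}c_i/\theta_i$, which gives $M(K_0)=S$. If worker $i$ receives $Q_i$ requests, Jensen's inequality gives

$$
\frac{M(K)}S=\sum_i\frac{c_i}{\theta_iS}\,e^{-\theta_iQ_i}\ge\exp\Big(-\frac1S\sum_ic_iQ_i\Big).
$$

A second application of Jensen's inequality gives $\mathbb E\,M(K)\ge Se^{-B/S}$. The expected number of requests is at most $B/\min_ic_i$, so Lemma 5 applies. ∎

### B.11. Remarks 1 and 2

For Remark 1, let $h_i$ be the vector $h$ that worker $i$ would produce from the current state. It does not depend on the current draw. The change in $V$ is at most the sum of the right sides of (B.8) over $i\in\xi$, plus the cross terms in $W$.

For an ordered pair $i\ne j$ in $\xi$, the coefficient of $\langle h_i,h_j\rangle$ is

$$
\frac14\Big[\Big(\beta_i+\frac1\kappa\Big)\Big(\beta_j+\frac1\kappa\Big)-\frac{2+\beta_i+\beta_j}\kappa+\frac{\kappa-1}{\kappa^2}\Big]=\frac14\Big(\beta_i\beta_j-\frac1\kappa\Big).
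$$

After taking expectations, (5) makes the total quadratic form in $(h_i)_i$ nonpositive. So $\mathbb EV^+\le(1-r)V$, as before.

For Remark 2, let $G=f+\frac\mu2\|\cdot-\tilde w\|^2$. Evaluating $G$ at $(\tilde w+w^\star)/2$ and using the strong convexity of $f$ gives $\min G\le\frac12(f(\tilde w)+f(w^\star))$. Proposition 1 applies to $G$ with $\kappa=1+\bar L/\mu$. By the choice of $T$,

$$
\mathbb Ef(w_T)\le\mathbb EG(w_T)\le\tfrac12\big(f(\tilde w)+\min G\big)\le f(w^\star)+\tfrac34\big(f(\tilde w)-f(w^\star)\big).\qquad∎
$$
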